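# The Exact Number of Derivatives Revealed by Variance-Reduced Aggregation Based Gradient Tracking over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced aggregation (VRA) lets an agent filter the noise out of the messages it receives, and an eavesdropper can run the same filter. We determine what the messages of the VRA based gradient tracking method (VRA-GT) reveal about smooth local objectives whose average is strongly convex. Let the step size, the coupling factor and the VRA factor decay as $k^{-\alpha}$, $k^{-\beta}$ and $k^{-\eta}$, and let the noise on the decision variables have variance of order $k^p$. Then the messages reveal exactly the first
$$J=1+\left\lfloor\frac{1+\max\{0,\,2\eta-\alpha\}}{2\beta-\alpha-p}\right\rfloor$$
derivatives of every local objective at the optimum. A least-squares method recovers these derivatives almost surely, at optimal rates for orders $2$ to $J$. Two problems that share the optimum and these derivatives cannot be told apart with certainty, even from all the messages ever sent. In contrast, the limit law of the optimization error does not depend on $\eta$. Under the tuning recommended for VRA-GT, VRA raises $J$ from two to three, which suffices to recover linearly independent records in logistic regression.

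## I. Introduction

Consider $n\ge2$ agents that communicate over a directed network in order to solve
$$\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{j=1}^nf_j(x),\tag{1}$$
where only agent $j$ knows $f_j$. Their messages may be noisy because of the channel, or because noise is added deliberately to protect the $f_j$.

The Push-Pull/AB method [2], [3] has several noise-tolerant versions. Tracking the cumulative gradient prevents the noise from accumulating [4], and decaying coupling factors give exact convergence [5], [11]. Zhao, Song and Liu [1] introduced VRA, in which the sender amplifies the increment of its tracker by $1/\eta_k$ and the receiver averages with weight $\eta_k$. Their method, VRA-GT, has mean-square error $\mathcal O(k^{-(1-\epsilon)})$. On undirected networks, applying VRA to both messages improves this to $\mathcal O(1/k)$ [6].

Less is known about what such messages disclose. Without noise, an observer can compute local gradients along the trajectory [8] and reconstruct polynomial objectives [7]. With noise, differential privacy can be obtained at the cost of a steady-state error [9]. It cannot be obtained for stable methods with vanishing noise when adjacent problems have different minimizers [10]. Exact convergence and a finite privacy budget are combined in [11] for a restricted notion of adjacency. These results do not identify which pairs of problems a given exact method keeps indistinguishable. For VRA-GT this matters especially, since the amplified increments contain differences of local gradients. We therefore ask:

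> *Which properties of a local objective can be read from the noisy messages of VRA-GT, and how does VRA change the answer?*

The answer is a finite Taylor expansion at the optimum. The noise that an agent receives makes its iterate probe its own objective at random nearby points, and VRA transmits an amplified response. The contributions are as follows.

- We give a least-squares method that recovers $\nabla f_i(x^*),\dots,\nabla^Jf_i(x^*)$ almost surely from the messages that agent $i$ sends and receives (Theorem 2). It needs no parametric model of $f_i$. A bound on relative entropy shows that the order $J$ cannot be increased, and that the rates for orders $2$ to $J$ are optimal (Theorem 3). The resulting dichotomy (Corollary 1) includes the boundary cases in which the fraction defining $J$ is an integer. To our knowledge, it is the first exact description of this kind for a gradient tracking method.

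- We find the limit law of the error of VRA-GT (Theorem 1). It sharpens the rate bound of [1] and is independent of the VRA factor. Thus, to leading order, VRA leaves the accuracy unchanged, while it can increase the number of revealed derivatives. Faster growth of the noise on the decision variables can also increase this number.

Dichotomies governed by square-summability go back to Kakutani [12] and Shepp [13]. Lai and Robbins [14] showed that the fluctuations of a stochastic approximation scheme suffice to estimate the slope at its root by least squares. Our reconstruction extends that idea to higher derivatives, with an unobserved trajectory and amplified increments.

Section II states the assumptions and recalls VRA-GT. Section III presents the reconstruction method, and Section IV proves the main results. Section V gives examples.

## II. Notation and preliminary conditions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|U\|_q=(\mathbb E\|U\|^q)^{1/q}$, and $D$ for the derivative of a vector-valued map. Bold iterates stack the agents' vectors as rows. A *power sequence* has the form $ck^{a}$ with $c>0$. The relation $U_k=\mathcal O_*(\epsilon_k)$ means that $\|U_k\|_q=\mathcal O(\epsilon_k)$ for every finite $q$. By Hölder's inequality, such bounds can be multiplied. The symbol $\mathcal O_{\mathbb P}$ denotes boundedness in probability, and $\mathrm{KL}$ denotes relative entropy. The positive constants $c,C,\varepsilon$ may change from line to line.

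**Assumption 1 (objective functions).** Each $f_i$ is infinitely differentiable with $L$-Lipschitz gradient, and $f$ is strongly convex.

We call such a tuple $F=(f_1,\dots,f_n)$ an *instance*. Its minimizer is $x^*$, and $H=\nabla^2f(x^*)$.

**Assumption 2 (weight matrices and networks).** The matrix $\mathbf R$ is row stochastic, $\mathbf C$ is column stochastic, and their diagonal entries lie in $(0,1)$. The graphs induced by $\mathbf R$ and $\mathbf C^\top$ have spanning trees with a common root.

This is the network assumption of [1], except that it excludes graphs with only one root. By [2], there are nonnegative vectors $u,v$ with $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$, $u^\top\mathbf 1=v^\top\mathbf 1=n$ and $c_0:=u^\top v/n>0$. Moreover, $\mathbf R-\mathbf 1u^\top/n$ and $\mathbf C-v\mathbf 1^\top/n$ have spectral radius below one. For $\beta_k,\gamma\in(0,1]$, put
$$\mathbf R_k=(1-\beta_k)\mathbf I+\beta_k\mathbf R,\qquad \mathbf C_\gamma=(1-\gamma)\mathbf I+\gamma\mathbf C.$$
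In suitable fixed norms,
$$\|\mathbf R_k\mathbf x\|_R\le(1-c\beta_k)\|\mathbf x\|_R\ \text{ if }u^\top\mathbf x=0,\qquad\|\mathbf C_\gamma\mathbf s\|_C\le(1-c)\|\mathbf s\|_C\ \text{ if }\mathbf 1^\top\mathbf s=0.\tag{2}$$
We also put $\lambda_i=1-R_{ii}$ and $\rho_i=1-\gamma(1-C_{ii})$. Both lie in $(0,1)$.

VRA-GT starts from public points $x_{i,1}$ and from $s_{i,1}=z_{i,1}=0$. At iteration $k$, agent $i$ sends
$$\tilde x_{i,k}=x_{i,k}+\xi_{i,k},\qquad\tilde m_{i,k}=m_{i,k}+\zeta_{i,k},\qquad m_{i,k}:=s_{i,k}+\frac{s_{i,k+1}-s_{i,k}}{\eta_k},$$
and its variables obey
$$\begin{aligned}
s_{i,k+1}&=(1-\gamma)s_{i,k}+\gamma z_{i,k}+\nabla f_i(x_{i,k}),\\
x_{i,k+1}&=(1-\lambda_i\beta_k)x_{i,k}+\beta_k\sum_{j\ne i}R_{ij}\tilde x_{j,k}-\alpha_k(s_{i,k+1}-s_{i,k}),\\
z_{i,k+1}&=(1-\eta_k)z_{i,k}+\eta_k\Big(C_{ii}m_{i,k}+\sum_{j\ne i}C_{ij}\tilde m_{j,k}\Big).
\end{aligned}\tag{3}$$
As in [6], the noise $\zeta_{j,k}$ is added before the weight is applied. Up to a rescaling of the noise, this agrees with [1] when each agent gives equal weights to its out-neighbors. The choice $\eta_k\equiv1$ switches VRA off and gives the method of [4] with decaying parameters.

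**Assumption 3 (noise and parameters).**

(i) We have $\xi_{i,k}=\sigma_ik^{p/2}\xi^0_{i,k}$ and $\zeta_{i,k}=\tau_i\zeta^0_{i,k}$, where $\sigma_i,\tau_i>0$ and $p\ge0$. All coordinates of all $\xi^0_{i,k},\zeta^0_{i,k}$ are independent with a common density $\pi$. This density has mean zero, variance one and finite moments of all orders, and $\mathrm{KL}(\pi\,\|\,\pi(\cdot-a))\le Ca^2$ for all $a\in\mathbb R$.

(ii) We have $\eta_k=a_1k^{-\eta}$, $\beta_k=a_2k^{-\beta}$ and $\alpha_k=a_3k^{-\alpha}$, where $a_1,a_2,a_3,\gamma\in(0,1]$ and
$$0\le\eta<1,\qquad\tfrac12<\alpha<1,\qquad\beta<\alpha,\qquad r:=2\beta-\alpha-p>0.$$

Gaussian and Laplace noise satisfy (i). For $p=0$, condition (ii) includes all parameters allowed in [1, Theorem 3]. Assumptions 1–3 hold throughout the paper. We put
$$\kappa=\max\{0,2\eta-\alpha\},\qquad J=1+\lfloor(1+\kappa)/r\rfloor,\qquad\delta_k=k^{-r/2},\qquad b_k=\beta_kk^{p/2}.$$
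Note that $r<\beta<\alpha$, that $b_k$ is a constant multiple of $\delta_k\sqrt{\alpha_k}$, and that
$$(J-1)r\le1+\kappa<Jr.\tag{4}$$

**Definition 1.** The *transcript* is the sequence $(\tilde x_{i,k},\tilde m_{i,k})_{i\le n,\,k\ge1}$. Its law for the instance $F$ is $\mathbb P_F$, and the law of its first $K$ iterations is $\mathbb P_F^K$. The eavesdropper knows the transcript, the weights and the parameters.

The following lemma collects two standard estimates. The first is a form of Chung's lemma [15].

**Lemma 1.** *Let $\theta_k\le1$ and $\epsilon_k$ be power sequences with $k\theta_k\to\infty$.*

*(i) If $0\le w_{k+1}\le(1-\theta_k)w_k+\mathcal O(\theta_k\epsilon_k)$ for large $k$, then $w_k=\mathcal O(\epsilon_k)$.*

*(ii) Let $U_1=0$ and $U_{k+1}=A_kU_k+V_k$. Suppose that the linear maps $A_k$ are deterministic and have norm at most $1-\theta_k$ for large $k$, in a fixed induced norm. If the $V_k$ are independent, centered and $\mathcal O_*(\epsilon_k)$, then $U_k=\mathcal O_*(\epsilon_k/\sqrt{\theta_k})$.*

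*Proof.* Since $\epsilon_{k+1}/\epsilon_k=1+o(\theta_k)$, the bound $w_k\le C\epsilon_k$ propagates by induction when $C$ and $k$ are large. For (ii) and $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|U_k\|_q^2\le Cw_k$, where $w_1=0$ and $w_{k+1}=\|A_k\|^2w_k+\|V_k\|_q^2$. Now apply (i). ∎

## III. A least-squares reconstruction method

In this section we turn the transcript into a linear regression for $\nabla f_i$. The eavesdropper first applies the VRA filter to each sender:
$$\hat s_{j,1}=0,\qquad\hat s_{j,k+1}=(1-\eta_k)\hat s_{j,k}+\eta_k\tilde m_{j,k}.\tag{5}$$
The error $\psi_{j,k}=\hat s_{j,k}-s_{j,k}$ satisfies
$$\psi_{j,k+1}=(1-\eta_k)\psi_{j,k}+\eta_k\zeta_{j,k},\qquad\psi_{j,k}=\mathcal O_*(\sqrt{\eta_k}),\tag{6}$$
where the bound follows from Lemma 1(ii). By induction, $z_{i,k}=C_{ii}s_{i,k}+\sum_{j\ne i}C_{ij}\hat s_{j,k}$. Hence
$$s_{i,k+1}=\rho_is_{i,k}+\chi_{i,k}+\nabla f_i(x_{i,k}),\qquad\chi_{i,k}:=\gamma\sum_{j\ne i}C_{ij}\hat s_{j,k}.\tag{7}$$

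Fix the agent $i$. For a scalar or vector sequence $g=(g_k)$, define
$$\mathcal L_k[g]=\frac{\rho_i^{k-1}g_1}{\eta_k}+\sum_{t=1}^{k-1}\rho_i^{k-1-t}\Big(g_t+\frac{g_{t+1}-g_t}{\eta_k}\Big).\tag{8}$$
Solving (7) gives $m_{i,k}=\mathcal L_k[\chi_i+\nabla f_i(x_i)]$, where $x_i$ stands for the sequence $(x_{i,k})_k$. The eavesdropper therefore observes
$$Y_k:=\tilde m_{i,k}-\mathcal L_k[\chi_i]=\mathcal L_k[\nabla f_i(x_i)]+\zeta_{i,k}.\tag{9}$$
The points $x_{i,k}$ are not observed, so Algorithm 1 recomputes them from the inputs of agent $i$.

---

**Algorithm 1: Reconstruction for agent $i$**

1. Compute $\hat s_{j,k}$, $\chi_{i,k}$ and $Y_k$ from (5), (7) and (9).
2. Set $\hat x_1=x_{i,1}$ and
$$\hat x_{k+1}=(1-\lambda_i\beta_k)\hat x_k+\beta_k\sum_{j\ne i}R_{ij}\tilde x_{j,k}-\alpha_k(\hat s_{i,k+1}-\hat s_{i,k}).$$
3. Among polynomial maps $Q:\mathbb R^d\to\mathbb R^d$ of degree at most $J-1$, let $\hat P_K$ minimize
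$$\sum_{k=K}^{2K-1}\big\|Y_k-\mathcal L_k[Q(\hat x)]\big\|^2.$$
In case of a tie, take the minimizer with the smallest coefficient norm.
4. Return $\hat x_k$, $\hat P_K$ and the averages $\bar P_T=\frac1T\sum_{t=1}^T\hat P_{2^t}$.

---

The next lemma bounds the error of Step 2.

**Lemma 2.** *The error $e_k=\hat x_k-x_{i,k}$ satisfies*
$$e_k=\mathcal O_*(\alpha_k\sqrt{\eta_k}),\qquad e_k=\mathcal O_*(\alpha_k\eta_k/\sqrt{\beta_k}),\qquad e_{k+1}-e_k=\mathcal O_*(\alpha_k\eta_k).$$

*Proof.* Drop the index $i$. By (3),
$$e_{k+1}=(1-\lambda\beta_k)e_k-\alpha_k(\psi_{k+1}-\psi_k).\tag{10}$$
Thus $w_k=e_k+\alpha_k\psi_k$ satisfies
$$w_{k+1}=(1-\lambda\beta_k)w_k+\lambda\beta_k\alpha_k\psi_k+(\alpha_{k+1}-\alpha_k)\psi_{k+1}.\tag{11}$$
Lemma 1(i) and (6) give the first bound. It implies the second when $\eta\le\beta$.

When $\eta>\beta$, substitute $\psi_{k+1}-\psi_k=\eta_k\zeta_k-\eta_k\psi_k$ into (10). By Lemma 1, the two terms contribute $\mathcal O_*(\alpha_k\eta_k/\sqrt{\beta_k})$ and $\mathcal O_*(\alpha_k\eta_k^{3/2}/\beta_k)$, and the former dominates. The third bound follows from the second, (6) and (10). ∎

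The noise in $\tilde x_{i,k}$ thus does not conceal the iterate. Lemma 2 locates it far more precisely than its distance to $x^*$, which we will see is of order $\delta_k$.

## IV. Leakage analysis of VRA-GT

We first describe the trajectory, then analyze Algorithm 1, and finally prove the converse. In all proofs we translate the coordinates so that $x^*=0$.

Let $\xi^R_{i,k}=\sum_{j\ne i}R_{ij}\xi_{j,k}$ and $\bar\xi_k=\frac1n\sum_iu_i\xi^R_{i,k}$. Define the auxiliary sequence
$$X_1=0,\qquad X_{k+1}=(I-c_0\alpha_kH)X_k+\beta_k\bar\xi_k.\tag{12}$$
Lemma 1(ii) gives $X_k=\mathcal O_*(\delta_k)$, and hence $X_{k+1}-X_k=\mathcal O_*(b_k)$.

**Lemma 3.** *There is $\varepsilon>0$ such that, for every $i$,*
$$x_{i,k}-x^*=X_k+\mathcal O_*(\delta_kk^{-\varepsilon}),\qquad x_{i,k+1}-x_{i,k}=\beta_k\xi^R_{i,k}+\mathcal O_*(b_kk^{-\varepsilon}).\tag{13}$$
*The same relations hold with $\hat x_k$ in place of $x_{i,k}$.*

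*Proof.* Take $\varepsilon=\frac12\min\{r,\alpha-\beta\}$ and $\epsilon_k=\delta_kk^{-\varepsilon}$. Then $\sqrt{\alpha_k}$, $\delta_k^2$ and $b_k/\sqrt{\beta_k}$ are all $\mathcal O(\epsilon_k)$. All iterates have finite moments because the gradients are Lipschitz.

*Step 1: averaging the VRA error.* Let $\omega_1=0$ and $\omega_{k+1}=(1-\alpha_k)\omega_k+\alpha_k\psi_k$, where $\psi_k$ stacks the $\psi_{j,k}$. We claim that $\omega_k=\mathcal O_*(\sqrt{\alpha_k})$. For $\eta\ge\alpha$ this follows from (6) and Lemma 1(i).

For $\eta<\alpha$, put $\iota_k=\alpha_k/\eta_k$ and $\omega_k'=\omega_k+\iota_k\psi_k$. By (6), $\iota_k\psi_k=\mathcal O_*(\sqrt{\alpha_k})$ and
$$\omega'_{k+1}=(1-\alpha_k)\omega'_k+\alpha_k\zeta_k+\alpha_k\iota_k\psi_k+(\iota_{k+1}-\iota_k)\psi_{k+1}.$$
The last two terms are $\mathcal O_*(\alpha_k^{3/2})$, so the two parts of Lemma 1 prove the claim.

*Step 2: a change of variables.* Let $\mathbf g_k$ stack the gradients $\nabla f_i(x_{i,k})$, and let $\bar g_k$ be their mean. Let $\mathbf C^o$ be the off-diagonal part of $\mathbf C$. Put
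$$\Pi=\mathbf I-v\mathbf 1^\top/n,\qquad\mathbf t_k=\Pi\mathbf s_k,\qquad\mathbf B=\gamma v\mathbf 1^\top\mathbf C^o/n.$$
Equation (7) gives
$$\mathbf t_{k+1}=\mathbf C_\gamma\mathbf t_k+\Pi(\mathbf g_k+\gamma\mathbf C^o\psi_k),\qquad\mathbf s_{k+1}-\mathbf s_k=\mathbf t_{k+1}-\mathbf t_k+v\bar g_k^\top+\mathbf B\psi_k.\tag{14}$$
Set $\mathbf w_k=\mathbf x_k+\alpha_k\mathbf t_k+\mathbf B\omega_k$. By (3) and (14),
$$\begin{aligned}\mathbf w_{k+1}={}&\mathbf R_k\mathbf w_k+\beta_k\xi^R_k-\alpha_kv\bar g_k^\top+\beta_k(\mathbf I-\mathbf R)(\mathbf w_k-\mathbf x_k)\\&+(\alpha_{k+1}-\alpha_k)\mathbf t_{k+1}-\alpha_k\mathbf B\omega_k.\end{aligned}\tag{15}$$
Write $\bar w_k=\mathbf w_k^\top u/n$. Let $\mathbf V_1=0$ and $\mathbf V_{k+1}=\mathbf R_k\mathbf V_k+\beta_k(\mathbf I-\mathbf 1u^\top/n)\xi_k^R$. By (2) and Lemma 1(ii), $\mathbf V_k=\mathcal O_*(\epsilon_k)$.

*Step 3: coupled bounds.* Fix $q$. Let $\mathsf T_k$, $\mathsf E_k$ and $\mathsf W_k$ be the respective $L^q$ norms of
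$$\|\mathbf t_k\|_C,\qquad\|\mathbf w_k-\mathbf 1\bar w_k^\top-\mathbf V_k\|_R,\qquad\|\bar w_k-X_k\|.$$
The preceding estimates give
$$\|\mathbf x_k-\mathbf 1\bar w_k^\top\|_q\le C(\mathsf E_k+\alpha_k\mathsf T_k+\epsilon_k),\qquad\|\mathbf x_k\|_q\le C(\mathsf W_k+\mathsf E_k+\alpha_k\mathsf T_k+\delta_k).$$
Assumption 1 gives
$$\|\bar g_k\|\le L\|\mathbf x_k\|,\qquad\|\bar g_k-\nabla f(\bar w_k)\|\le L\|\mathbf x_k-\mathbf 1\bar w_k^\top\|,\qquad\|\nabla f(x)-Hx\|\le C\|x\|^2.$$
It also shows that $x\mapsto x-c_0\alpha_k\nabla f(x)$ is $(1-c\alpha_k)$-Lipschitz for large $k$.

We now use, in turn, the first equation of (14), equation (15) multiplied by $\mathbf I-\mathbf 1u^\top/n$, and equation (15) multiplied by $u^\top/n$. In the last case the term containing $\mathbf I-\mathbf R$ vanishes. Since $1/k=o(\alpha_k)$ and $\alpha_k=o(\beta_k)$, we obtain for large $k$
$$\begin{aligned}
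\mathsf T_{k+1}&\le(1-c)\mathsf T_k+C(1+\mathsf W_k+\mathsf E_k),\\
\mathsf E_{k+1}&\le(1-c\beta_k)\mathsf E_k+C\alpha_k(\mathsf W_k+\delta_k)+C\beta_k(\alpha_k\mathsf T_k+\sqrt{\alpha_k}),\\
\mathsf W_{k+1}&\le(1-c\alpha_k)\mathsf W_k+C\alpha_k(\mathsf E_k+\alpha_k\mathsf T_k+\epsilon_k).
\end{aligned}\tag{16}$$
With these constants, let $\mathsf S_k=\mathsf W_k+\frac c{4C}\mathsf E_k+\alpha_k\sqrt{\beta_k}\,\mathsf T_k$. We have $\sqrt{\beta_k}=\mathcal O(\delta_k)$ and $\beta_k\sqrt{\alpha_k}=\mathcal O(\alpha_k\delta_k)$. Therefore, for large $k$,
$$\mathsf S_{k+1}\le(1-c\alpha_k/2)\mathsf S_k+\mathcal O(\alpha_k\delta_k).$$
Lemma 1(i) gives $\mathsf W_k+\mathsf E_k=\mathcal O(\delta_k)$. Applying it to the three lines of (16) in order then gives $\mathsf T_k=\mathcal O(1)$, $\mathsf E_k=\mathcal O(\epsilon_k)$ and $\mathsf W_k=\mathcal O(\epsilon_k)$. This proves the first relation in (13).

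By (14), $\mathbf s_{k+1}-\mathbf s_k=\mathcal O_*(1)$. Consequently,
$$\mathbf x_{k+1}-\mathbf x_k-\beta_k\xi^R_k=\beta_k(\mathbf R-\mathbf I)(\mathbf x_k-\mathbf 1X_k^\top)-\alpha_k(\mathbf s_{k+1}-\mathbf s_k)=\mathcal O_*(\beta_k\epsilon_k+\alpha_k).$$
This is $\mathcal O_*(b_kk^{-\varepsilon})$, which proves the second relation. Lemma 2 transfers both relations to $\hat x_k$. ∎

Lemma 3 yields the exact asymptotic accuracy of the method.

**Theorem 1.** *For every $i$, the vector $k^{r/2}(x_{i,k}-x^*)$ converges in distribution, and with all moments, to $\mathcal N(0,\Sigma)$, where*
$$\Sigma=\frac{a_2^2\bar\sigma^2}{2a_3c_0}H^{-1},\qquad\bar\sigma^2=\frac1{n^2}\sum_ju_j^2\lambda_j^2\sigma_j^2>0.$$

*Proof.* By Lemma 3 it suffices to treat $X_k/\delta_k$, for which we use the classical argument of stochastic approximation [15], [16]. Since $\sum_{i\ne j}u_iR_{ij}=u_j\lambda_j$, the covariance of $\bar\xi_k$ is $\bar\sigma^2k^pI$. The covariance of $X_k$ is therefore diagonal in an eigenbasis of $H$. Its entry for the eigenvalue $h$ satisfies
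$$w_{k+1}=(1-c_0h\alpha_k)^2w_k+a_2^2\bar\sigma^2k^{-r-\alpha}.$$
The sequence $a_2^2\bar\sigma^2k^{-r}/(2a_3c_0h)$ solves this recursion up to an error $\mathcal O(k^{-r-1})$. By Lemma 1(i), it differs from $w_k$ by $o(k^{-r})$.

The vector $X_k$ is a sum of independent terms. By Lemma 1(i), their fourth moments sum to $\mathcal O(b_k^4/\alpha_k)=o(\delta_k^4)$, so Lyapunov's central limit theorem applies. The moments converge because $X_k=\mathcal O_*(\delta_k)$. ∎

For $p=0$, the mean-square bound in [1, Theorem 3] has exponent $\min\{2\beta-\alpha,\beta+\eta-\alpha\}$ and requires $\eta>1/2$ and $\alpha>(1+\beta)/2$. Under our assumptions the exact exponent is $2\beta-\alpha$. Even the leading constant is the same when VRA is switched off.

We next measure how strongly a Taylor term of $\nabla f_i$ of degree $\ell$ appears in the messages. Put
$$N_{0,k}=1,\qquad N_{\ell,k}=k^{(\kappa-\ell r)/2}\quad(\ell\ge1).$$

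**Lemma 4.** *(i) If $g_k=\mathcal O_*(\epsilon_k)$ and $g_{k+1}-g_k=\mathcal O_*(\epsilon_k')$ for power sequences $\epsilon_k,\epsilon'_k$, then $\mathcal L_k[g]=\mathcal O_*(\epsilon_k+\epsilon_k'/\eta_k)$.*

*(ii) Let $\ell\ge1$, and let the $C^1$ map $h$ satisfy*
$$h(x^*)=0,\qquad\|Dh(x)\|\le\Lambda\|x-x^*\|^{\ell-1}\quad\text{for all }x.\tag{17}$$
*Then $h(x_{i,k})=\mathcal O_*(\Lambda\delta_k^\ell)$ and $\mathcal L_k[h(x_i)]=\mathcal O_*(\Lambda N_{\ell,k})$, with constants independent of $h$.*

*Proof.* Part (i) follows from (8), since convolution with a geometric sequence preserves the order of a power sequence. For (ii), the mean value theorem and (13) give the bound on $h(x_{i,k})$, and show that its increments are $\mathcal O_*(\Lambda\delta_k^{\ell-1}b_k)$. Now apply (i) and note that $\delta_k^\ell(1+\sqrt{\alpha_k}/\eta_k)=\mathcal O(N_{\ell,k})$. ∎

The following lemma shows that these orders are attained and that distinct Taylor terms cannot cancel. For $K\le k<2K$, let $\Psi_k$ be the vector with entries
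$$\Psi_{k,\nu}=\mathcal L_k[(\hat x-x^*)^\nu]\big/N_{|\nu|,K},$$
indexed by the multi-indices $\nu$ with $|\nu|\le J-1$. Let $\Gamma_K=\frac1K\sum_{k=K}^{2K-1}\Psi_k\Psi_k^\top$.

**Lemma 5.** *We have $\Psi_k=\mathcal O_*(1)$, uniformly for $K\le k<2K$. There are $c,\varepsilon>0$ such that $\mathbb E\Gamma_K\succeq cI$ for large $K$ and $\|\Gamma_K-\mathbb E\Gamma_K\|_2=\mathcal O(K^{-\varepsilon})$.*

*Proof.* Write $\rho=\rho_i$ and $Z_k=\sum_{t<k}\rho^{k-1-t}\beta_t\xi^R_{i,t}$, so that $Z_k=\mathcal O_*(b_k)$. Let $\phi(x)=x^\nu$ have degree $\ell\ge1$. For $k/2\le t<k$, Lemma 3 and the bound on the increments of $X$ show that $\hat x_t$ and $\hat x_{t+1}$ both equal $X_k+\mathcal O_*((k-t)\delta_kk^{-\varepsilon})$. Hence
$$\begin{aligned}\phi(\hat x_t)&=\phi(X_k)+\mathcal O_*\big((k-t)\delta_k^\ell k^{-\varepsilon}\big),\\
\phi(\hat x_{t+1})-\phi(\hat x_t)&=\langle\nabla\phi(X_k),\beta_t\xi^R_{i,t}\rangle+\mathcal O_*\big((k-t)\delta_k^{\ell-1}b_kk^{-\varepsilon}\big).\end{aligned}$$
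The terms of (8) with $t<k/2$ are exponentially small. Therefore
$$\mathcal L_k[\phi(\hat x)]=\frac{\phi(X_k)}{1-\rho}+\frac{\langle\nabla\phi(X_k),Z_k\rangle}{\eta_k}+\mathcal O_*(N_{\ell,k}k^{-\varepsilon}).\tag{18}$$
By (8), this also holds for $\ell=0$. It implies $\Psi_k=\mathcal O_*(1)$.

Fix an integer $w$. The last $w$ terms of $Z_k$ are independent of $X_{k-w}$, and $X_k-X_{k-w}=o(\delta_k)$ in $L^2$. The remaining terms of $Z_k/b_k$ have $L^2$ norm $\mathcal O(\rho^w)$ as $k\to\infty$. Letting first $k$ and then $w$ tend to infinity, we find that $(X_k/\delta_k,Z_k/b_k)$ converges in distribution, and with all moments, to an independent pair $(X,Z)$. Here $X\sim\mathcal N(0,\Sigma)$, and $Z$ is centered with covariance $c_ZI$, where
$$c_Z=\frac1{1-\rho^2}\sum_{j\ne i}R_{ij}^2\sigma_j^2>0.$$

Take real coefficients $(\theta_\nu)$ and put $Q(x)=\sum_{\nu\ne0}\theta_\nu x^\nu$. By (18), the second moment of $\sum_\nu\theta_\nu\mathcal L_k[\hat x^\nu]/N_{|\nu|,k}$ converges to
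$$\frac{\mathbb E\big(\theta_0+\mathbb 1_{\{2\eta\le\alpha\}}Q(X)\big)^2}{(1-\rho)^2}+\mathbb 1_{\{2\eta\ge\alpha\}}\frac{a_2^2c_Z}{a_1^2}\,\mathbb E\|\nabla Q(X)\|^2.$$
At least one indicator equals one, $X$ has a positive density, and $Q(0)=0$. So this quadratic form in $\theta$ is positive definite. The ratios $N_{\ell,k}/N_{\ell,K}$ are bounded above and away from zero for $K\le k<2K$. It follows that $\mathbb E\Gamma_K\succeq cI$ for large $K$.

Finally, take $w=\lceil K^{(1+\alpha)/2}\rceil$ and delete from $X_k$ and $Z_k$ all noise terms with index below $k-w$. The errors carry the factors $\exp(-cwK^{-\alpha})$ and $\rho^w$, so they are smaller than every power of $K$. By (18), $\Psi_k$ is then within $\mathcal O_*(K^{-\varepsilon})$ of a vector that depends only on the noise at times $k-w,\dots,k-1$. Two such vectors are independent when their indices differ by more than $w$. Thus $\|\Gamma_K-\mathbb E\Gamma_K\|_2=\mathcal O(K^{-\varepsilon}+\sqrt{w/K})$. ∎

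We can now prove that Algorithm 1 recovers $J$ derivatives.

**Theorem 2.** *Let $P$ be the Taylor polynomial of $\nabla f_i$ at $x^*$ of degree $J-1$.*

*(i) We have $\hat P_K(x^*)-\nabla f_i(x^*)=\mathcal O_{\mathbb P}(K^{-1/2})$ and, for $1\le\ell\le J-1$,*
$$D^\ell\hat P_K(x^*)-\nabla^{\ell+1}f_i(x^*)=\mathcal O_{\mathbb P}\big(K^{-(1+\kappa-\ell r)/2}\big).$$

*(ii) Almost surely, $\hat x_k\to x^*$ and $\bar P_T\to P$ coefficientwise. Moreover, $\bar P_T-P=\mathcal O_{\mathbb P}(T^{-1/2})$.*

*Proof.* We first bound the error of the regression model. The remainder $h=\nabla f_i-P$ satisfies (17) with $\ell=J$. Near $x^*$ this is Taylor's theorem, and away from $x^*$ it holds because $\nabla^2f_i$ is bounded. Lemma 4(ii) gives $\mathcal L_k[h(x_i)]=\mathcal O_*(N_{J,k})$.

Next let
$$g_k=P(\hat x_k)-P(x_{i,k})=\int_0^1DP(x_{i,k}+te_k)\,e_k\,dt.$$
Lemmas 2 and 3 give $g_k=\mathcal O_*(\alpha_k)$ and
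$$g_{k+1}-g_k=\mathcal O_*\big(\alpha_k\eta_k+b_k\alpha_k\eta_k/\sqrt{\beta_k}\big)=\mathcal O_*(\alpha_k\eta_k).$$
So $\mathcal L_k[g]=\mathcal O_*(\alpha_k)$ by Lemma 4(i). In view of (4) and $\alpha>1/2$, equation (9) becomes
$$Y_k=\mathcal L_k[P(\hat x)]+\zeta_{i,k}+\mathcal O_*(k^{-1/2-\varepsilon}).\tag{19}$$

Write $\hat P_K(x)-P(x)=\sum_\nu\Delta_{K,\nu}x^\nu$, and let $U_K$ be the matrix with rows $\sqrt KN_{|\nu|,K}\Delta_{K,\nu}^\top$. By (19), the normal equations read
$$\Gamma_KU_K=S_K+\mathcal O_*(K^{-\varepsilon}),\qquad S_K:=\frac1{\sqrt K}\sum_{k=K}^{2K-1}\Psi_k\zeta_{i,k}^\top.\tag{20}$$
The vector $\Psi_k$ depends only on noise with index below $k$. The summands of $S_K$ are therefore martingale differences, and $\|S_K\|_2=\mathcal O(1)$. Lemma 5 now gives $U_K=\mathcal O_{\mathbb P}(1)$, which is (i).

For (ii), the bound $\hat x_k=\mathcal O_*(\delta_k)$ and the Borel–Cantelli lemma give $\hat x_k\to0$ almost surely. Now let $K=2^t$. By Chebyshev's inequality and Borel–Cantelli, almost surely for large $t$ we have $\|S_K\|\le t$, while $\|\Gamma_K-\mathbb E\Gamma_K\|$ and the remainder in (20) are at most $K^{-\varepsilon/2}$. Hence, almost surely,
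$$U_K=(\mathbb E\Gamma_K)^{-1}S_K+\mathcal O(t2^{-\varepsilon t/2}).$$
The blocks $[2^t,2^{t+1})$ are disjoint, so the $S_{2^t}$ are martingale differences in $t$. By (4), $\sqrt KN_{|\nu|,K}\ge1$. Thus $\Delta_{2^t,\nu}$ is the sum of an $L^2$-bounded martingale difference sequence and an almost surely summable sequence. Its average over $t\le T$ is $\mathcal O_{\mathbb P}(T^{-1/2})$, and it tends to zero almost surely by the martingale strong law. ∎

The averaging in Step 4 matters when $(J-1)r=1+\kappa$. In that case part (i) gives only a bounded error for the $J$th derivative, whereas part (ii) gives the rate $(\log K)^{-1/2}$ after $K$ iterations.

The following theorem limits every possible method of reconstruction.

**Theorem 3.** *Fix an instance $F$ and an integer $\ell\ge1$. There is a constant $C$ with the following property. If $F'$ is an instance with $L$-Lipschitz gradients and every $h_i=\nabla f_i'-\nabla f_i$ satisfies (17), then for all $K$,*
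$$\mathrm{KL}\big(\mathbb P_F^K\,\|\,\mathbb P_{F'}^K\big)\le C\Lambda^2\sum_{k=1}^Kk^{\kappa-\ell r}.\tag{21}$$

*Proof.* By (3) and (7), the pair $(x_{i,k},m_{i,k})$ is a function of $f_i$ and the messages sent before iteration $k$. Generate the transcript under $F$. Let $x'_{i,k},s'_{i,k},m'_{i,k}$ be the values that agent $i$ would compute from these same messages using $f_i'$, and let $\Delta$ denote primed minus unprimed values. Given the past, the two laws of the next messages are translates of the same noise law. The chain rule and Assumption 3(i) give
$$\mathrm{KL}\big(\mathbb P_F^K\,\|\,\mathbb P_{F'}^K\big)\le C\sum_{k=1}^K\sum_i\big(\|\Delta x_{i,k}\|_2^2+\|\Delta m_{i,k}\|_2^2\big).\tag{22}$$

Fix $i$ and drop it from the notation. The incoming messages cancel, so
$$\Delta s_{k+1}=\rho\Delta s_k+h(x_k)+g_k,\qquad\Delta x_{k+1}=(1-\lambda\beta_k)\Delta x_k-\alpha_k(\Delta s_{k+1}-\Delta s_k),$$
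where $g_k=\nabla f_i'(x_k')-\nabla f_i'(x_k)$ satisfies $\|g_k\|\le L\|\Delta x_k\|$. The second recursion has the form (10), so identity (11) applies to it. Put $\mathsf S_k=\|\Delta s_k\|_2$ and $\mathsf W_k=\|\Delta x_k+\alpha_k\Delta s_k\|_2/\alpha_k$. For large $k$,
$$\begin{aligned}\mathsf S_{k+1}&\le\rho\mathsf S_k+L\alpha_k(\mathsf W_k+\mathsf S_k)+C\Lambda\delta_k^\ell,\\
\mathsf W_{k+1}&\le(1-\lambda\beta_k/2)\mathsf W_k+C\beta_k(\mathsf S_k+\mathsf S_{k+1}).\end{aligned}\tag{23}$$
Choose $A>0$ with $C+(A+C)\rho<A$. Then $\mathsf V_k=\mathsf W_k+A\beta_k\mathsf S_k$ satisfies
$$\mathsf V_{k+1}\le(1-\lambda\beta_k/4)\mathsf V_k+\mathcal O(\Lambda\beta_k\delta_k^\ell)$$
beyond an index that does not depend on $F'$. The differences start at zero, so they are $\mathcal O(\Lambda)$ in $L^2$ up to that index. Lemma 1(i) gives $\mathsf W_k=\mathcal O(\Lambda\delta_k^\ell)$, and the first line of (23) then gives $\mathsf S_k=\mathcal O(\Lambda\delta_k^\ell)$. It follows that
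$$\|\Delta x_k\|_2+\|g_k\|_2=\mathcal O(\Lambda\alpha_k\delta_k^\ell).$$

Finally, $\Delta m_k=\mathcal L_k[h(x)]+\mathcal L_k[g]$. By Lemma 4(ii) and (8),
$$\|\Delta m_k\|_2=\mathcal O\big(\Lambda N_{\ell,k}+\Lambda\delta_k^\ell\alpha_k/\eta_k\big)=\mathcal O(\Lambda N_{\ell,k}).$$
Substitution into (22) proves (21). ∎

Theorem 3 shows that the rates of Theorem 2 are optimal for $1\le\ell\le J-1$. To see this, take a smooth, compactly supported $\phi$ that equals $(x_1-x_1^*)^{\ell+1}$ near $x^*$, where $x_1$ denotes the first coordinate. Replace $f_i$ by $f_i+\Lambda\phi$, with
$$\Lambda=c\Big(\sum_{k\le K}k^{\kappa-\ell r}\Big)^{-1/2}.$$
For small $c$ this gives an instance with the same minimizer and Lipschitz constant at most $2L$. By (21) and Pinsker's inequality, the two laws of the first $K$ iterations are within $1/2$ in total variation. So every estimator of $\nabla^{\ell+1}f_i(x^*)$ has error of order at least $\Lambda$, with probability at least $1/4$, on one of the two instances. This order is $K^{-(1+\kappa-\ell r)/2}$ if $\ell r<1+\kappa$, and $(\log K)^{-1/2}$ if $\ell r=1+\kappa$.

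Together, the two theorems answer the question of Section I.

**Corollary 1.** *Let $F$ and $F'$ be instances. If they have the same minimizer $x^*$ and*
$$\nabla^\ell f_i(x^*)=\nabla^\ell f_i'(x^*)\qquad\text{for all }i\text{ and }1\le\ell\le J,$$
*then $\mathbb P_F$ and $\mathbb P_{F'}$ are mutually absolutely continuous, with finite relative entropy in both directions. Otherwise they are mutually singular.*

*Proof.* In the first case, Taylor's theorem and the boundedness of the Hessians give (17) with $\ell=J$ and a finite $\Lambda$. The series in (21) converges by (4). Since $\mathrm{KL}(\mathbb P_F\|\mathbb P_{F'})=\sup_K\mathrm{KL}(\mathbb P^K_F\|\mathbb P^K_{F'})$, this relative entropy is finite, and hence $\mathbb P_F\ll\mathbb P_{F'}$. The reverse direction follows by symmetry.

In the second case, Theorem 2(ii) gives a function of the transcript with different almost sure values under the two laws. ∎

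In terms of differential privacy, no $(\epsilon,\delta)$ guarantee with $\epsilon<\infty$ and $\delta<1$ holds for a pair in the second case. For a pair in the first case, the complete transcripts are within $C\Lambda$ in total variation, which is a $(0,C\Lambda)$ guarantee. The eavesdropper may still gain evidence about higher derivatives, but only a finite amount over the whole run.

## V. Examples

The table lists the order $J$ for three settings. The first is the tuning recommended in [1], namely $\alpha=1-\epsilon/4$ and $\eta=\beta=1-5\epsilon/8$, taken with $\epsilon=0.2$. The second uses the exponents $\alpha,\beta$ of the experiments in [1]. The third adds growing noise within the summability condition of [1]. By Theorem 1, the three choices of $\eta_k$ in each row have the same limiting error law.

| $(\alpha,\beta,p)$ | Mean-square error | $J$, VRA off | $J$, $\eta=\beta$ | $J$, $\eta=\alpha$ |
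|---|---|---|---|---|
| $(0.95,\ 0.875,\ 0)$ | $\Theta(k^{-0.8})$ | 2 | 3 | 3 |
| $(0.9,\ 0.6,\ 0)$ | $\Theta(k^{-0.3})$ | 4 | 5 | 7 |
| $(0.9,\ 0.6,\ 0.15)$ | $\Theta(k^{-0.15})$ | 7 | 9 | 13 |

Whenever $p=0$ and $\eta=\beta$, we have $\kappa=r$, so VRA reveals exactly one additional derivative. For the recommended tuning with any $\epsilon\in(0,1/2)$, this is the third derivative.

That one derivative can expose individual records. Consider regularized logistic regression,
$$f_i(x)=\frac\mu2\|x\|^2+\sum_{t=1}^M\varphi(\langle w_t,x\rangle),\qquad\varphi(\theta)=\log(1+e^{-\theta}),$$
where $\mu$ is public and each record $w_t$ is a feature vector multiplied by its label.

**Corollary 2.** *Suppose that $w_1,\dots,w_M$ are linearly independent and that $\theta_t:=\langle w_t,x^*\rangle\ne0$ for all $t$. If $J\ge3$, then the transcript determines the set $\{w_1,\dots,w_M\}$ almost surely.*

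*Proof.* By Theorem 2, the transcript determines $x^*$ and, for every $a\in\mathbb R^d$, the quantities
$$g=\sum_t\varphi'(\theta_t)w_t,\qquad A=\sum_t\varphi''(\theta_t)w_tw_t^\top,\qquad B_a=\sum_t\varphi'''(\theta_t)\langle w_t,a\rangle w_tw_t^\top.$$
We apply Jennrich's simultaneous diagonalization [17]. Let $A^+$ be the pseudoinverse of $A$. By linear independence, $B_aA^+$ has the eigenvectors $w_t$ with eigenvalues $\varphi'''(\theta_t)\langle w_t,a\rangle/\varphi''(\theta_t)$, and it vanishes on the orthogonal complement of their span. Since $\varphi'''$ vanishes only at zero, these eigenvalues are distinct and nonzero for almost every $a$. This determines the lines $\mathbb Rw_t$.

Choose a unit vector $\hat w_t$ on each line and write $w_t=c_t\hat w_t$. Expanding $g$ and $A$ in these vectors gives $c_t\varphi'(\theta_t)$ and $c_t^2\varphi''(\theta_t)$. The second number divided by the square of the first equals $e^{\theta_t}$. This determines $\theta_t$, and then $c_t$. ∎

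Tensor decompositions have been used to recover training data from neural network gradients in [18]. Here the tensor is supplied by the noise and the VRA amplification. With VRA switched off under the recommended tuning, $J=2$. By Corollary 1, any two data sets with the same gradient and Hessian at $x^*$ then give mutually absolutely continuous transcripts. For $M=d\ge4$, these are only $d(d+3)/2$ conditions on the $d^2$ entries of the records.
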